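# Text, Video, or Both? Equilibria of Paid and Settlement-Free Peering under Mixed Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Ma modeled an Internet access provider that divides its capacity between paid and settlement-free peering, and found that the best division depends on whether traffic is text or video. In their model all content providers (CPs) respond to congestion alike, and the congestion equilibrium is unique. We ask what happens when several traffic types share the platform. For finitely many types with smooth responses, the answer depends on one index, which measures how fast the congestion elasticities of two types approach each other as congestion grows. We show that 1) with one paid and one free tier, every market has a unique equilibrium if and only if the index is never negative; 2) in that case, cutting a posted peering price never adds congestion to the free tier if the index is always at least one, and otherwise harms every CP in some market; 3) under posted prices, uniqueness extends to any number of tiers if the index stays in $[0,1]$ or stays in $[1,\infty)$, but can fail if it straddles one; and 4) under CP-specific prices, with four or more tiers allowed, uniqueness holds in every market if and only if the index is a nonnegative constant.

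## I. Introduction

An Internet access provider (IAP) can receive the traffic of content providers (CPs) over settlement-free links or over less congested links for which it charges. Wang, Xu and Ma [1] studied how it should price these options and divide its capacity between them. They proved that each decision induces a unique congestion equilibrium, and that a lower peering price relieves the free tier. Their recommendations differ according to whether the traffic is mainly text or mainly video.

In [1], a single gain function describes how the usage of every CP falls with congestion. For one shared link this is harmless, because a mixture of traffic types behaves like their average. With two tiers it is a real restriction: text and video providers make different peering choices, so the mixture in each tier is itself determined in equilibrium. This raises three questions.

- When text and video share a platform, do prices and capacities still determine congestion?
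- Does cheaper paid peering still relieve the free tier?
- Do the answers survive more tiers, or prices negotiated with individual CPs?

The difficulty is that load is not conserved when a CP changes tier. A video provider that moves to the better tier may multiply its traffic, while a text provider that moves the other way keeps most of its own. Such an exchange can raise the load of both tiers. The usual uniqueness arguments for congestion games depend on excluding this.

We introduce a *convergence index* $\kappa$, computed from the gain functions alone. Under the smoothness assumptions of Section II, our results are as follows.

- All two-tier markets have a unique equilibrium if and only if $\kappa\ge0$ everywhere (Theorem 2). Mixing an exponential gain with a hyperbolic gain violates this condition.
- Under posted prices, uniqueness holds for any number of tiers if $0\le\kappa\le1$ everywhere or $\kappa\ge1$ everywhere. If $\kappa$ never equals one, we obtain a necessary and sufficient condition (Theorem 3).
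- Under negotiated prices, we obtain a necessary and sufficient condition for every number of tiers and types. From four tiers on, the gains must belong to one generalized Pareto family (Theorem 4).
- For two tiers and $\kappa\ge0$, a cut in the posted price can harm every CP in some market if and only if $\kappa<1$ somewhere (Theorem 5).
- If CP values are independent of type, a single free tier fails to maximize traffic whenever two types differ in sensitivity at its equilibrium (Theorem 6).

These results show when conclusions drawn from one representative traffic type carry over to a mixture.

## II. Network Model

We extend the model of [1] to several traffic types and tiers. The user-side price is fixed, so the user population is absorbed into the demands below.

### A. Traffic Types and Data Usage

There are $n$ traffic types with distinct gain functions $G_1,\dots,G_n$. At congestion level $\phi$, a unit of type-$i$ demand generates usage $G_i(\phi)$. Carrying a unit of load at that level requires capacity $H(\phi)$.

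**Assumption 1.** Each $G_i$ is continuous on $[0,1]$, with $G_i(0)=1$ and $G_i(1)=0$. On $(0,1)$ it is twice continuously differentiable and $G_i'<0$.

**Assumption 2.** On $(0,1)$, $H$ is positive and continuously differentiable with $H'<0$. Also $H(\phi)\to\infty$ as $\phi\to0$.

These are the assumptions of [1] with slightly more interior regularity. We write $L=1/H$ and set $L(0)=0$.

### B. Peering Tiers and Prices

A *market* has tiers $0,\dots,m-1$ with capacities $c_j>0$, and finitely many classes of infinitesimal CPs. Class $a$ has

- a traffic type $i(a)$ and a total demand $N_a>0$;
- a continuously differentiable distribution function $F_a$ of per-unit values, with $F_a(0)=0$;
- per-unit prices $0=q_{a0}<q_{a1}<\dots<q_{a,m-1}$.

Tier $0$ is settlement-free. Prices are *posted* if they are the same for all classes. We call the general case *negotiated*.

At a congestion profile $\boldsymbol\phi\in[0,1)^m$, a CP of class $a$ and value $v$ chooses the tier that maximizes $(v-q_{aj})G_{i(a)}(\phi_j)$. Ties occur at finitely many values and can be ignored. For tiers $j<k$ with $\phi_j\ge\phi_k$, a CP of type $i$ facing prices $q$ prefers $k$ when its value exceeds the *boundary value*

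$$
v^i_{jk}(\boldsymbol\phi)=q_j+\frac{q_k-q_j}{1-G_i(\phi_j)/G_i(\phi_k)}\in(0,\infty]. \tag{1}
$$

### C. Congestion Equilibrium

Let $N_{aj}(\boldsymbol\phi)$ be the demand of class $a$ that chooses tier $j$. The load and excess load of tier $j$ are

$$
D_j(\boldsymbol\phi)=\sum_aN_{aj}(\boldsymbol\phi)\,G_{i(a)}(\phi_j),\qquad E_j(\boldsymbol\phi)=D_j(\boldsymbol\phi)-c_jL(\phi_j).
$$

**Definition 1.** A profile $\boldsymbol\phi$ is an *equilibrium* if $E_j(\boldsymbol\phi)=0$ for every $j$.

With one class and two tiers, this is the hybrid peering equilibrium of [1].

**Theorem 1.** *Every market has a componentwise least and a componentwise greatest equilibrium.*

Every CP is best off in the least equilibrium. Every tier carries its largest load in the greatest one, which therefore gives the IAP the most revenue under posted prices. If the two differ, the IAP and the CPs disagree about which should prevail.

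## III. Uniqueness under Mixed Traffic

From now on the gain functions and $H$ are fixed. Statements about "every market" range over classes, prices and capacities.

### A. The Convergence Index

The *sensitivity* of type $i$ is $\lambda_i=-G_i'/G_i$. Its congestion elasticity in the sense of [1] is $\phi\lambda_i(\phi)$.

**Definition 2.** At a level $\phi\in(0,1)$ where $\lambda_i\ne\lambda_l$, the *convergence index* of types $i$ and $l$ is

$$
\kappa_{il}(\phi)=\frac{d\log(\lambda_i/\lambda_l)}{d\log(G_i/G_l)}=\frac{\lambda_i'/\lambda_i-\lambda_l'/\lambda_l}{\lambda_l-\lambda_i}.
$$

We write $\mathcal K$ for the set of its values over all pairs of types and all such levels.

The index is symmetric in the two types and does not depend on how congestion is parametrized. It is nonnegative exactly when the ratio of the two elasticities is not moving away from one. If $\mathcal K\subseteq[0,\infty)$, sensitivities never cross (Lemma 1). We then number the types so that $\lambda_1\le\dots\le\lambda_n$.

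### B. One Paid and One Settlement-Free Tier

**Theorem 2.** *Every two-tier market has a unique equilibrium if and only if $\mathcal K\subseteq[0,\infty)$. If this condition fails, some two-tier market with a posted price and a value distribution common to all classes has a continuum of equilibria.*

With one type, $\mathcal K$ is empty, and we recover the uniqueness result of [1] for hybrid peering. The condition does not involve $H$ and does not limit how different the types are. Only the trend of their difference matters.

Multiplicity is not confined to knife-edge markets.

**Example.** Let $H(\phi)=1/\phi$ and $x=\phi/(1-\phi)$. Text has gain $1/(1+x)$, demand $9$ and values in $[2.05,2.15]$. Video has gain $4^{-x}$, demand $96$ and values in $[1.04,1.06]$. The peering price is $1$, and $(c_0,c_1)=(2,9)$. Both rows below are equilibria.

| $(\phi_0,\phi_1)$ | Text boundary | Video boundary | Who pays | $(D_0,D_1)$ |
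|---|---|---|---|---|
| $(3/4,\ 1/2)$ | $2$ | $16/15$ | text only | $(3/2,\ 9/2)$ |
| $(9/11,\ 2/3)$ | $11/5$ | $32/31$ | video only | $(18/11,\ 6)$ |

In the second equilibrium the two types have exchanged tiers. Every CP is worse off, and peering revenue is one third higher. All choices are strict, so both equilibria survive small changes in price, demands and capacities.

### C. Many Tiers with Posted Prices

**Theorem 3.** *Suppose $\mathcal K\subseteq[0,\infty)$.*

1. *If $n\le2$, or $\mathcal K\subseteq[0,1]$, or $\mathcal K\subseteq[1,\infty)$, then every posted-price market has a unique equilibrium, whatever the number of tiers.*
2. *Some three-tier posted-price market has a continuum of equilibria if there are types $i<l<r$ and a level $\phi$ with*
$$
\kappa_{il}(\phi)>1>\kappa_{lr}(\phi). \tag{2}
$$
3. *If $1\notin\mathcal K$, every posted-price market has a unique equilibrium if and only if (2) never occurs.*

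The value one determines which of two types is more inclined to skip an intermediate tier. Above one it is the more sensitive type, and below one the less sensitive type. Under (2), the middle type can skip a tier that both other types use. This permits a three-way exchange that raises all loads.

The threshold is sharp. For $0<\varepsilon<1$, take $G_2=1-\phi$ and define $G_1,G_3$ by

$$
G_1^{-(1+\varepsilon)}-1=\tfrac12\big(G_2^{-(1+\varepsilon)}-1\big),\qquad G_3^{-(1-\varepsilon)}-1=2\big(G_2^{-(1-\varepsilon)}-1\big).
$$

Then $\lambda_1<\lambda_2<\lambda_3$, $\kappa_{12}\equiv1+\varepsilon$ and $\kappa_{23}\equiv1-\varepsilon$, and $\kappa_{13}$ is a weighted average of these two. So (2) holds although $\mathcal K\subseteq[1-\varepsilon,1+\varepsilon]$.

### D. Many Tiers with Negotiated Prices

**Theorem 4.** *Let $m\ge3$ and $n\ge2$. Every negotiated-price market with at most $m$ tiers has a unique equilibrium if and only if*

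1. *$\mathcal K\subseteq[0,\infty)$, when $(m,n)=(3,2)$;*
2. *$\mathcal K=\{\kappa\}$ for some $\kappa\ge0$, in all other cases.*

*The second condition is equivalent to*

$$
G_i(\phi)=\big(1+\kappa\theta_ix(\phi)\big)^{-1/\kappa}\quad\text{for all } i, \tag{3}
$$

*with constants $\theta_i>0$ and a common increasing function $x$. For $\kappa=0$, (3) means $G_i=e^{-\theta_ix}$.*

Negotiated prices thus turn an inequality into a functional equation. After a common rescaling of congestion, the gains must be generalized Pareto survival functions of the same shape.

**Summary of Implications:** With two tiers, converging elasticities ensure that the IAP's decisions determine congestion. Adding posted tiers is safe if all indices also lie on one side of one. Negotiating over four or more tiers is safe in every market only for the family (3).

## IV. Sensitivities of the Equilibrium

### A. The Price of Paid Peering

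**Theorem 5.** *Suppose $\mathcal K\subseteq[0,\infty)$. Let $(\varphi_0(q),\varphi_1(q))$ be the equilibrium of a two-tier market at posted price $q$.*

1. *The paid congestion $\varphi_1$ is nonincreasing in $q$.*
2. *If $\mathcal K\subseteq[1,\infty)$, the free congestion $\varphi_0$ is nondecreasing in $q$.*
3. *Otherwise, there are a market and an interval of prices on which lowering $q$ strictly raises both congestion levels and strictly lowers the utility of every CP.*

Corollary 2 of [1] gives both monotonicity properties for one type. Under mixed traffic, the second needs a stronger condition than uniqueness does. In part 3, the price cut draws sensitive CPs into the paid tier, and the resulting congestion drives insensitive CPs out of it. The loss falls on the CPs. Total load rises, and with it user welfare as measured in [1].

### B. The Division of Capacity

At a fixed user price, the user welfare of [1] is proportional to total load.

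**Theorem 6.** *Suppose all classes have the same value distribution. Let $\phi^\circ$ be the equilibrium when the whole capacity $c$ forms one free tier. If two types present in the market have different sensitivities at $\phi^\circ$, then some division of $c$ into two tiers, with some posted price, has an equilibrium of strictly larger total load.*

Although the IAP does not observe types, a small price selects the more sensitive CPs disproportionately. Moving capacity toward them increases load to first order.

### C. Standard Gain Functions

**Corollary 1.** *Let $x=\phi/(1-\phi)$. For two or more distinct types, the following hold. Uniqueness refers to all markets with any number of tiers.*

| Gains | Index | Unique, posted | Unique, negotiated | Case 3 of Theorem 5 occurs |
|---|---|---|---|---|
| $e^{-\theta x}$ | $0$ | yes | yes | yes |
| $1/(1+\theta x)$ | $1$ | yes | yes | no |
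| $1-\phi^{1/\beta}$ | above $1$, nonconstant | yes | no | no |
| first two families mixed | somewhere negative | no | no | not applicable |

The third family is the one simulated in [1], with $H=1/\phi$. Each member satisfies the hypothesis of Corollary 6 of [1], under which a welfare-optimal strategy uses pure free peering. By Theorem 6, pure free peering is never welfare-optimal when distinct members are mixed and share a value distribution.

**Summary of Implications:** A cap on the peering price need not protect CPs, even when the equilibrium is unique. A peering scheme recommended for every traffic type separately can also be wrong for their mixture.

## V. Related Work

The closest work is [1]. Its single-tier predecessor [2] represents a traffic mixture by one gain function. Ma and Misra [3] study a premium and an ordinary class with the same form of CP payoff and with heterogeneous sensitivities. They allow for multiple equilibria and impose a consistency assumption on which one is realized. The pricing scheme is a form of Paris Metro Pricing [4], which Chau, Wang and Chiu [5] analyze with users who each contribute a fixed volume.

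Konishi [6] and Milchtaich [7] prove uniqueness results for heterogeneous nonatomic users. Bhattacharya and Makiranta [8] treat payoffs that depend on all choice shares, and Li, Skopalik and Uetz [9] treat routing with priority lanes. In these models a user has the same weight whichever option it takes. Here the weight depends on type, tier and congestion. Tang et al. [10] find multiple equilibria among heterogeneous congestion control protocols on fixed routes. Theorem 4 is similar in spirit to the work of Harks and Klimm [11], who characterize the cost functions that guarantee existence of pure equilibria in atomic games with variable demands.

The idea behind Theorem 6, that differences in delay elasticity can justify tiering, appears in Economides and Hermalin [12]. Part 3 of Theorem 5 is a paradox of the kind found by Braess [13]. Our proofs borrow node weights from generalized network flows [14] and adapt the minimal-element argument of Gale and Nikaido [15]. To our knowledge, the convergence index and the characterizations in Theorems 2–5 are new.

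## VI. Conclusions

We have determined when the two-tier peering equilibrium of [1] remains unique, and when it keeps its response to price, after traffic types are mixed. The answers are the thresholds zero and one of a single index. For negotiated prices, the uniqueness classification is complete for all numbers of tiers and types.

One posted-price case remains open: at least three tiers and three types, with nonnegative indices that attain one and lie on both sides of it, but never satisfy (2). We have also not characterized the profit-optimal strategy under mixed traffic.

## Appendix

Vector inequalities are componentwise. Since ties are negligible, each $N_{aj}$ is continuous. The excess load $E_j$ is therefore continuous. It is strictly decreasing in $\phi_j$ and nondecreasing in the other coordinates.

Call a profile *ordered* if $\phi_0\ge\dots\ge\phi_{m-1}$. A tier is unused if a cheaper tier is no more congested. Hence

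$$
E(\boldsymbol\phi)\ge0,\quad \phi_k>0,\quad j<k\quad\Longrightarrow\quad\phi_j>\phi_k. \tag{4}
$$

In particular, equilibria are ordered. We use the notation

$$
\Lambda_i=-\log G_i,\qquad P_{il}=\log(G_i/G_l),\qquad Q_{il}=\log(\lambda_i/\lambda_l).
$$

Thus $P_{il}'=\lambda_l-\lambda_i$ and $\kappa_{il}=Q_{il}'/P_{il}'$.

**Proof of Theorem 1:** Choose $\bar\phi<1$ with $\sum_aN_aG_{i(a)}(\bar\phi)<\min_jc_jL(\bar\phi)$. Given the other coordinates, $E_j$ has exactly one zero in $\phi_j$. This zero lies in $[0,\bar\phi]$ and is nondecreasing in the other coordinates. The equilibria are therefore the fixed points of a monotone self-map of $[0,\bar\phi]^m$. Such a map has a least and a greatest fixed point by Tarski's theorem [16]. ∎

We next prove five lemmas. The first three are used for uniqueness and the last two for counterexamples.

**Lemma 1.** *Suppose $\mathcal K\subseteq[0,\infty)$. The types can be numbered so that, for $i<l$, we have $\lambda_i<\lambda_l$ on a nonempty interval $(0,\phi_{il})$ and $\lambda_i=\lambda_l$ on the rest of $(0,1)$. Moreover, $\lambda_i/\lambda_l$ is nondecreasing, so $\Lambda_i$ is a convex function of $\Lambda_l$.*

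*Proof.* Where $Q_{il}\ne0$, we have $(Q_{il}^2)'=2\kappa_{il}Q_{il}(\lambda_l-\lambda_i)\le0$. Elsewhere this derivative is zero. So $|Q_{il}|$ is nonincreasing and $Q_{il}$ never changes sign. It is not identically zero, because the types are distinct. All claims follow, using $d\Lambda_i/d\Lambda_l=\lambda_i/\lambda_l$. ∎

Consider distinct profiles $\boldsymbol\phi\le\boldsymbol\psi$. Call the pair *inverted* if $E(\boldsymbol\phi)\le E(\boldsymbol\psi)$. If the least and greatest equilibria differ, they form an inverted pair.

An *arc* $j\to k$ of type $i$ represents type-$i$ demand moving from tier $j$ to tier $k$. It is *upward* if $j<k$ and *downward* if $j>k$. Its *multiplier* is $G_i(\phi_k)/G_i(\phi_j)$. The multiplier of a path or cycle is the product over its arcs. Put

$$
\Delta_{ij}=\Lambda_i(\psi_j)-\Lambda_i(\phi_j)\ge0,
$$

and call the arc *admissible* if $\Delta_{ik}<\Delta_{ij}$. A *transfer* is a finite set of arcs, carrying positive amounts, that changes each type's allocation of demand at $\boldsymbol\phi$ into its allocation at $\boldsymbol\psi$.

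The CPs that actually switch give a transfer with admissible arcs. Indeed, if a CP chooses $j$ at $\boldsymbol\phi$ and $k$ at $\boldsymbol\psi$, both utilities are positive, and that of $k$ must have fallen by a smaller factor.

An admissible cycle cannot have only one type. Consecutive admissible arcs of the same type can be merged into one admissible arc without changing the multiplier.

**Lemma 2.** *If some transfer has only admissible arcs and no simple directed cycle of multiplier greater than one, the pair is not inverted.*

*Proof.* Let $S=\{j:\phi_j<\psi_j\}$. By admissibility, no arc starts outside $S$. Set $\pi_j=0$ for $j\notin S$. For $j\in S$, let $\pi_j\ge1$ be the largest multiplier of a walk from $j$ that ends in $S$, including the empty walk. The hypothesis on cycles makes this finite. Every arc $j\to k$ of type $i$ then satisfies $\pi_kG_i(\phi_k)\le\pi_jG_i(\phi_j)$. Hence

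$$
\sum_j\pi_jD_j(\boldsymbol\psi)\le\sum_{a,j}\pi_jN_{aj}(\boldsymbol\psi)G_{i(a)}(\phi_j)\le\sum_j\pi_jD_j(\boldsymbol\phi). \tag{5}
$$

Since $L$ is strictly increasing, $\sum_j\pi_jE_j(\boldsymbol\psi)<\sum_j\pi_jE_j(\boldsymbol\phi)$. ∎

**Lemma 3.** *Suppose $\mathcal K\subseteq[0,\infty)$ and both profiles are ordered. Let an admissible cycle consist of one arc of type $i^*$ and a return path that is entirely upward or entirely downward. If the types on the path are all at least $i^*$, or all at most $i^*$, the multiplier of the cycle is at most one. In particular, this holds for every admissible cycle of length two.*

*Proof.* Let $j<k$ and $i\le l$. The endpoints of $[\phi_j,\psi_j]$ are at least the corresponding endpoints of $[\phi_k,\psi_k]$. If both intervals are nondegenerate, the convexity in Lemma 1 gives $\Delta_{ij}/\Delta_{ik}\ge\Delta_{lj}/\Delta_{lk}$. If either is degenerate, admissibility between $j$ and $k$ does not depend on type. So an admissible upward arc stays admissible when its type is lowered. Likewise, an admissible downward arc stays admissible when its type is raised.

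Cut the arc of type $i^*$ at the vertices of the return path. Each gap between consecutive vertices is now crossed once upward and once downward. By hypothesis, one of two cases holds.

In the first case, the upward type is at most the downward type in every gap. A gap $j<k$ then contributes the factor

$$
\exp\int_{\phi_k}^{\phi_j}(\lambda_{\rm up}-\lambda_{\rm down})\le1.
$$

In the second case, the upward type is at least the downward type in every gap. By the first paragraph, every arc of the return path stays admissible when its type is changed to $i^*$. This gives an admissible cycle with one type, which is impossible. ∎

**Lemma 4.** *Let $1>\phi_0>\dots>\phi_{m-1}>0$, and take a cycle that visits each tier once and has multiplier greater than one. Let $\boldsymbol\phi(s)=\boldsymbol\phi+s\boldsymbol\delta$, with all $\delta_j>0$. Give each arc $e$ a price vector depending smoothly on $s$. Let $v_e(s)$ be the boundary value of its type between its two end tiers. Suppose that*

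*(i) at $s=0$, a CP with the type and prices of $e$ and value $v_e(0)$ strictly prefers the end tiers to all other tiers;*

*(ii) $v_e'(0)<0$ for upward arcs and $v_e'(0)>0$ for downward arcs.*

*Then there is a market with one class per arc, in which only prices may depend on $s$, such that $\boldsymbol\phi(s)$ is an equilibrium for all small $|s|$. The values of class $e$ can be confined to any neighborhood of $v_e(0)$.*

*Proof.* Write $G_e$ for the gain of the type of $e$. Give class $e$ unit demand and fix any $b_e\in(0,1)$. We will place $b_e-f_e(s)$ of this demand at the tail of $e$ and $1-b_e+f_e(s)$ at its head. Choose the capacities so that all tiers balance when $s=0$ and $f=0$.

If $e$ enters tier $j$ and $e^+$ leaves it, balance at $j$ reads

$$
f_eG_e(\phi_j(s))-f_{e^+}G_{e^+}(\phi_j(s))=\rho_j(s),
$$

where

$$
\rho_j(s)=c_jL(\phi_j(s))-(1-b_e)G_e(\phi_j(s))-b_{e^+}G_{e^+}(\phi_j(s)).
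$$

Here $\rho_j(0)=0$ and $\rho_j'(0)>0$. Solve for $f_{e^+}$ and substitute around the cycle. This expresses $(\gamma(s)-1)f_e$ as a combination of the $\rho_j(s)$ with positive $C^1$ coefficients, where $\gamma(s)>1$ is the multiplier at $\boldsymbol\phi(s)$. So the system has a unique solution. It is $C^1$, with $f_e(0)=0$ and $f_e'(0)>0$.

Define $F_e(v_e(s))$ to be the demand required at the cheaper end of $e$. This is $b_e-f_e(s)$ for an upward arc and $1-b_e+f_e(s)$ for a downward arc. By (ii), it defines a $C^1$ function with positive derivative near $v_e(0)$. Extend it to a $C^1$ distribution function supported near $v_e(0)$. By (i), class $e$ uses only its end tiers for small $|s|$, and it splits as required. ∎

For a cycle through distinct levels in $(0,1)$, define

$$
\Gamma=\sum\log\frac{G_i(\phi_k)}{G_i(\phi_j)},\qquad \Theta=\sum\log\frac{\lambda_i(\phi_k)}{\lambda_i(\phi_j)},
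$$

where the sums run over its arcs $j\to k$ and $i$ is the type of the arc.

**Lemma 5.** *If a simple cycle through $m$ distinct levels has $\Gamma\Theta<0$, some $m$-tier market has a continuum of equilibria. Its prices can be posted if one price vector satisfies condition (i) of Lemma 4 for all arcs.*

*Proof.* Number the tiers in decreasing order of congestion. Reversing the cycle if necessary, assume $\Gamma>0>\Theta$. Choose $\boldsymbol\delta$ so that on every arc

$$
\lambda_i(\phi_k)\delta_k=e^{\Theta/m}\lambda_i(\phi_j)\delta_j.
$$

These equations are consistent around the cycle. For fixed prices they imply (ii), by (1).

To obtain (i) for an arc of type $i$, let $u_j=1+\varepsilon$ at its end tiers and $u_j=1$ elsewhere. Set $v=u_0/G_i(\phi_0)$ and $q_j=v-u_j/G_i(\phi_j)$. For small $\varepsilon>0$, these prices start at zero and strictly increase. A CP of value $v$ gets utility $u_j$ from tier $j$, so (i) holds. Now apply Lemma 4 with these prices, or with the given posted prices. ∎

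**Proof of Theorem 2:** Suppose $\mathcal K\subseteq[0,\infty)$. With two tiers, every simple cycle has length two. By Lemmas 2 and 3, the extreme equilibria cannot form an inverted pair, so they coincide.

Conversely, suppose $\kappa_{il}<0$ on an interval, and choose $\phi_1<\phi_0$ in it. The cycle with $0\to1$ of type $i$ and $1\to0$ of type $l$ has

$$
\Gamma=P_{il}(\phi_1)-P_{il}(\phi_0),\qquad\Theta=Q_{il}(\phi_1)-Q_{il}(\phi_0).
$$

These have opposite signs. Condition (i) is vacuous, so Lemma 5 applies at any posted price.

Since $\Gamma\ne0$, the two boundary values differ. In Lemma 4, choose the $b_e$ so that the prescribed distribution value is $1/3$ at the smaller boundary and $2/3$ at the larger. The two local pieces then extend to one common distribution function. With two tiers, its support need not be confined. ∎

**Proof of Theorem 3:** Say that type $i$ is *coarser* than type $l$ if $1/G_l$ is a convex function of $1/G_i$. This relation is transitive. The slope of that function is $W_{il}=(\lambda_l/G_l)/(\lambda_i/G_i)$, and

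$$
(\log W_{il})'=(1-\kappa_{il})(\lambda_l-\lambda_i). \tag{6}
$$

By Lemma 1, this derivative is zero where the sensitivities coincide. So the less sensitive type of a pair is coarser exactly when their index is always at most one. The more sensitive type is coarser exactly when it is always at least one. If $\mathcal K\subseteq[0,1]$ or $\mathcal K\subseteq[1,\infty)$, the following therefore holds.

> (C) In every nonempty set of types, the least or the most sensitive member is coarser than all the others.

Steps 1–3 prove uniqueness when (C) holds or $n\le2$.

*Step 1: the tiers that a type can use.* Let $T_i(\boldsymbol\phi)$ be the set of tiers that are uniquely optimal for type $i$ at some value $v>0$. We claim that $T_i\subseteq T_l$ if $i$ is coarser than $l$.

Taking $u$ to be the CP's utility shows that $k\in T_i$ exactly when, for some $u>0$,

$$
q_j-q_k+u\Big(\frac1{G_i(\phi_j)}-\frac1{G_i(\phi_k)}\Big)>0\quad\text{for all }j\ne k. \tag{7}
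$$

If $\phi_k>0$, the tangent inequality for a convex function gives (7) for type $l$, with $u/W_{il}(\phi_k)$ in place of $u$. If $\phi_k=0$, then $k\in T_i$ exactly when $k$ is the cheapest uncongested tier, whatever the type. This proves the claim.

*Step 2: an ordered profile $\mathbf z$ forms no inverted pair, in either order, with a sufficiently close ordered profile.* Suppose instead that ordered profiles $\mathbf z^\nu\to\mathbf z$ each form an inverted pair with $\mathbf z$. Pass to a subsequence on which every $T_i(\mathbf z^\nu)$ is a fixed set $T_i$.

At $\mathbf z^\nu$, a class $a$ of type $i$ uses only tiers in $T_i$. For consecutive members $j<k$ of $T_i$, its demand in tiers $k$ and above is $N_a(1-F_a(v^i_{jk}))$. By continuity, both statements hold at $\mathbf z$ too.

Each pair therefore has a transfer whose type-$i$ arcs join consecutive members of $T_i$. An arc is upward only if its boundary value falls on passing to the more congested profile, and downward only if it rises. By (1), all arcs are admissible. Consider a simple cycle of this transfer.

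Suppose first that $n=2$; for $n=1$ there is no cycle. No arc jumps over a member of $T_1\cap T_2$, so the cycle contains at most two such tiers. Its type can change only at these tiers. Merging arcs gives a cycle of length two, and Lemma 3 applies.

Now suppose (C) holds. Apply (C) to the types on the cycle to obtain $i^*$, and take an arc of type $i^*$ with ends $j<k$. By Step 1, no arc of the cycle jumps over $j$ or $k$. So the rest of the cycle is a simple path within $[j,k]$. The sets $T_i$ are nested, so no two arcs have strictly interlacing ends.

Read this path from $j$ to $k$. A first backward step would land strictly inside an earlier step. The path could not leave that interval without repeating a vertex or interlacing that step. Hence the path is monotone, and Lemma 3 applies.

In both cases every simple cycle has multiplier at most one. Lemma 2 gives a contradiction.

*Step 3: global uniqueness.* Suppose the extreme equilibria $\boldsymbol\phi\le\boldsymbol\psi$ differ, and let

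$$
X=\{\mathbf z:\ \boldsymbol\phi\le\mathbf z\le\boldsymbol\psi,\ \mathbf z\ne\boldsymbol\phi,\ E(\mathbf z)\ge0\}.
$$

This set contains $\boldsymbol\psi$, and its members are ordered by (4). By Step 2, $\boldsymbol\phi$ is not a limit point of $X$, so $X$ is compact. Choose $\mathbf z\in X$ with the smallest coordinate sum, and let $S=\{j:z_j>\phi_j\}$.

Let $\boldsymbol\xi$ range over the probability vectors supported on $S$. Fix $\varepsilon>0$ small. By (4), every $\mathbf z-\varepsilon\boldsymbol\xi$ is ordered. It also exceeds $\boldsymbol\phi$ on $S$. By Step 2, $E_j(\mathbf z-\varepsilon\boldsymbol\xi)>E_j(\mathbf z)$ for some $j$, and the monotonicity of $E_j$ forces $\xi_j>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma [17] states that closed subsets $C_j$ of a simplex have a common point if every $\boldsymbol\xi$ lies in some $C_j$ with $\xi_j>0$. Apply it to

$$
C_j=\{\boldsymbol\xi:E_j(\mathbf z-\varepsilon\boldsymbol\xi)\ge E_j(\mathbf z)\},\qquad j\in S.
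$$

At a common point, $E_j(\mathbf z-\varepsilon\boldsymbol\xi)\ge0$ for all $j\in S$. For $j\notin S$, monotonicity gives $E_j(\mathbf z-\varepsilon\boldsymbol\xi)\ge E_j(\boldsymbol\phi)=0$. So $\mathbf z-\varepsilon\boldsymbol\xi\in X$, which contradicts the choice of $\mathbf z$. This proves part 1.

*Step 4: a cycle of three types.* Let $i<l<r$. Let $x\ne z$ be any levels at which $\kappa_{il}(x)$ and $\kappa_{lr}(z)$ are defined and unequal. For a level $y$ between them, take the cycle $y\to x\to z\to y$ with types $i,l,r$ in that order. Then

$$
\Gamma=P_{il}(x)-P_{il}(y)+P_{lr}(z)-P_{lr}(y),
$$

and $\Theta$ is the same expression with $Q$ in place of $P$.

Both $P_{il}$ and $P_{lr}$ are nondecreasing, with $P_{il}'(x)>0$ and $P_{lr}'(z)>0$. So $\Gamma$ has strictly opposite signs at $y=x$ and $y=z$. Fix $y$ strictly between them with $\Gamma=0$. The map $(x,z)\mapsto(\Gamma,\Theta)$ has Jacobian determinant

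$$
P_{il}'(x)P_{lr}'(z)\big(\kappa_{lr}(z)-\kappa_{il}(x)\big)\ne0.
$$

It is therefore locally open, and an arbitrarily small change of $(x,z)$ gives $\Gamma\Theta<0$.

*Step 5: parts 2 and 3.* Under (2), carry out Step 4 with $z<y<x$ inside an interval on which (2) holds. By (6), $1/G_i$ and $1/G_r$ are strictly convex functions of $1/G_l$ there. Hence the ratios

$$
\tau_t=\frac{1/G_t(x)-1/G_t(y)}{1/G_t(x)-1/G_t(z)},\qquad t\in\{i,l,r\},
$$

satisfy $\tau_l<\min(\tau_i,\tau_r)$. Post the prices $(0,q_1,1)$ with $\tau_l<q_1<\min(\tau_i,\tau_r)$.

Among the points $(1/G_t(\phi_j),q_j)$, the middle one lies strictly below the chord of the other two for $t=i,r$, and strictly above it for $t=l$. By (7), condition (i) of Lemma 4 holds for all three arcs. Lemma 5 gives part 2.

Finally, suppose $1\notin\mathcal K$ and (2) never occurs. Each $\kappa_{il}$ is continuous on the interval $(0,\phi_{il})$, so it stays on one side of one. Any two types are then comparable in coarseness, and every set of types has a coarsest member $l$. If the set contained types $i<l<r$, then (6) would give (2) at all small levels. So (C) holds, and part 3 follows. ∎

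**Proof of Theorem 4:** If $\mathcal K=\{\kappa\}$ with $\kappa\ge0$, Lemma 1 shows that every $Q_{il}-\kappa P_{il}$ is constant on $(0,1)$. Thus $\lambda_iG_i^{-\kappa}=\theta_i\lambda_1G_1^{-\kappa}$. Integrating from zero gives (3), with $x=(G_1^{-\kappa}-1)/\kappa$, or $x=\Lambda_1$ if $\kappa=0$. Differentiating (3) gives the converse.

*Sufficiency.* Suppose the extreme equilibria $\boldsymbol\phi\le\boldsymbol\psi$ differ, and take the transfer formed by the CPs that switch. By Lemma 2, it is enough to bound the multiplier of each simple cycle by one.

If $(m,n)=(3,2)$, a cycle of length three has two consecutive arcs of the same type. Merging them reduces it to length two, so Lemma 3 covers all simple cycles.

Under (3), put $d_j=x(\psi_j)-x(\phi_j)$. If $\kappa=0$, admissibility of $j\to k$ means $d_k<d_j$, so there are no cycles. If $\kappa>0$, it means

$$
d_kG_i(\phi_k)^\kappa<d_jG_i(\phi_j)^\kappa.
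$$

All $d_j$ on a cycle are then positive. Multiplying these inequalities shows that its multiplier is less than one.

*Necessity.* Theorem 2 gives $\mathcal K\subseteq[0,\infty)$, which settles the case $(m,n)=(3,2)$.

Let $n\ge3$. By Step 4 of the previous proof and Lemma 5, we have $\kappa_{il}(x)=\kappa_{lr}(z)$ for all $i<l<r$ and all $x\ne z$ at which these are defined. So all consecutive pairs of types have the same constant index $\kappa$. Summing the identities $Q_{i,i+1}'=\kappa P_{i,i+1}'$ gives $\mathcal K=\{\kappa\}$.

Let $n=2$ and $m\ge4$, and suppose $\kappa_{12}(y)\ne\kappa_{12}(z)$. Take the cycle $y\to\tilde y\to z\to\tilde z\to y$ with types $1,2,1,2$. Then

$$
\Gamma=P_{12}(\tilde y)-P_{12}(y)+P_{12}(\tilde z)-P_{12}(z),
$$

and similarly for $\Theta$ with $Q_{12}$. At $(\tilde y,\tilde z)=(y,z)$, both vanish and their Jacobian in $(\tilde y,\tilde z)$ is nonsingular. So $\Gamma\Theta<0$ on a nonempty open set of pairs $(\tilde y,\tilde z)$. Choose one for which the four levels are distinct. Lemma 5 then contradicts uniqueness. ∎

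**Proof of Theorem 5:** Let $g_i(\boldsymbol\phi)=1-G_i(\phi_0)/G_i(\phi_1)$, so that the boundary value of type $i$ is $q/g_i$. Total load is positive, so (4) gives $\phi_0>\phi_1$ in equilibrium. For $i<l$, let $R=g_l/g_i$. Then

$$
R=\frac{G_l(\phi_1)-G_l(\phi_0)}{G_i(\phi_1)-G_i(\phi_0)}\cdot\frac{G_i(\phi_1)}{G_l(\phi_1)}
=\frac{1/G_l(\phi_0)-1/G_l(\phi_1)}{1/G_i(\phi_0)-1/G_i(\phi_1)}\cdot\frac{G_l(\phi_0)}{G_i(\phi_0)}. \tag{8}
$$

The leading fraction in the first expression is a weighted average over $[\phi_1,\phi_0]$ of the nonincreasing function $\lambda_lG_l/(\lambda_iG_i)$. So $R$ is nonincreasing in $\phi_0$. The leading fraction in the second expression is a weighted average of $W_{il}$. So by (6), $R$ is also nonincreasing in $\phi_1$ when $\mathcal K\subseteq[1,\infty)$.

Let $\boldsymbol\phi$ and $\boldsymbol\psi$ be the equilibria at prices $q$ and $\hat q$. Suppose $\boldsymbol\psi$ is strictly larger in both coordinates, so that both loads are strictly larger. The derivation of (5) used admissibility only to exclude arcs starting outside $S$, and here $S$ contains both tiers. The switching CPs must therefore form a cycle of multiplier greater than one. Its upward type $l$ and downward type $i$ satisfy $i<l$. Comparing their boundary values gives

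$$
\frac{g_l(\boldsymbol\psi)}{g_l(\boldsymbol\phi)}>\frac{\hat q}{q}>\frac{g_i(\boldsymbol\psi)}{g_i(\boldsymbol\phi)},\qquad\text{and hence}\quad R(\boldsymbol\psi)>R(\boldsymbol\phi). \tag{9}
$$

*Part 1.* Suppose $\hat q>q$ and $\psi_1>\phi_1$. If $\psi_0\le\phi_0$, all boundary values rise and the paid load cannot increase, a contradiction. So (9) holds, and $g_l(\boldsymbol\psi)>g_l(\boldsymbol\phi)$. Lower $\psi_0$ to obtain a profile $\boldsymbol\chi=(\chi_0,\psi_1)$ with $g_l(\boldsymbol\chi)=g_l(\boldsymbol\phi)$. In the coordinate $\Lambda_l$, the interval $[\psi_1,\chi_0]$ is a translate of $[\phi_1,\phi_0]$ to the right. The convexity in Lemma 1 gives $g_i(\boldsymbol\chi)\ge g_i(\boldsymbol\phi)$. Thus $R(\boldsymbol\psi)\le R(\boldsymbol\chi)\le R(\boldsymbol\phi)$, contradicting (9).

*Part 2.* Suppose $\hat q<q$ and $\psi_0>\phi_0$. If $\psi_1\le\phi_1$, all boundary values fall and the free load cannot increase, a contradiction. So (9) holds. This is impossible, because $R$ is nonincreasing in both coordinates.

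*Part 3.* Choose $i<l$ and $\phi_1<\phi_0$ with $\kappa_{il}<1$ on $[\phi_1,\phi_0]$. Then $W_{il}$ strictly increases there, so (8) gives $\partial R/\partial\phi_1>0$. Take $\boldsymbol\delta=(\delta_0,1)$, and let $\omega_t$ be the derivative of $\log g_t(\boldsymbol\phi+s\boldsymbol\delta)$ at $s=0$. For small $\delta_0>0$, we have $\omega_i<\omega_l<0$.

Set $q(s)=e^{\omega s}$ with $\omega_i<\omega<\omega_l$. The cycle with upward type $l$ and downward type $i$ satisfies the hypotheses of Lemma 4. In the resulting market, the price falls and both congestion levels rise with $s$.

Free-tier utility strictly decreases in $s$. Paid-tier utility for type $t$ equals

$$
vG_t(\phi_0)+(vg_t-q)G_t(\phi_1).
$$

At $s=0$ and at the boundary value $v=1/g_t$, its derivative in $s$ is

$$
vG_t'(\phi_0)\delta_0+(\omega_t-\omega)G_t(\phi_1).
$$

This is negative for $t=i$. It is also negative for $t=l$ if we choose $\omega$ close enough to $\omega_l$. Confine each class to values near its boundary. For small $|s|$, both utilities of every CP then strictly decrease, and so does their maximum. ∎

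**Proof of Theorem 6:** Let $F$ be the common distribution, and let $N_i$ be the total demand of each type present. Evaluate $\lambda_i$, $w_i=N_iG_i$ and $\eta=-H'/H>0$ at $\phi^\circ$.

Choose $z>0$ so that the numbers $\sigma_i=1-F(z/\lambda_i)$ are not all equal. Such a $z$ exists, since otherwise $F$ would be invariant under a nontrivial dilation, contradicting $F(0+)=0$ and $F(\infty)=1$.

For $b\in[0,1]$ and small $s>0$, put

$$
\phi_0=\phi^\circ+bs,\qquad\phi_1=\phi^\circ-(1-b)s,\qquad q=zs.
$$

By (1), the paying share of type $i$ tends to $\sigma_i$ as $s\to0$. Uniformly in $b$,

$$
\begin{aligned}
D_0H(\phi_0)+D_1H(\phi_1)&=c+sH(\phi^\circ)\sum_iw_i(\lambda_i+\eta)(\sigma_i-b)+o(s),\\
D_0+D_1&=\sum_iw_i+s\sum_iw_i\lambda_i(\sigma_i-b)+o(s).
\end{aligned}
$$

Let $b^*\in(0,1)$ be the average of the $\sigma_i$ with weights $w_i(\lambda_i+\eta)$. The intermediate value theorem gives $b(s)\to b^*$ for which the first line equals $c$. The positive capacities $c_j=D_jH(\phi_j)$ then make this profile an equilibrium.

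Since $\sigma_i$ is a nonconstant, nondecreasing function of $\lambda_i$, the number $b^*$ strictly exceeds the average of the $\sigma_i$ with weights $w_i$. Hence

$$
\sum_iw_i\lambda_i(\sigma_i-b^*)=\eta\sum_iw_i(b^*-\sigma_i)>0.
$$

Total load therefore strictly increases for small $s$. ∎

**Proof of Corollary 1:** The first two families are instances of (3). For $G=1-\phi^b$, with $b=1/\beta$ and $s=-\log\phi$,

$$
\phi\lambda=\frac{b}{e^{bs}-1},\qquad\phi\Big(\frac{\lambda'}\lambda+\lambda\Big)=b\coth\frac{bs}2-1.
$$

The first expression strictly decreases in $b$, and the second strictly increases. For two members of the family, $\kappa-1$ is the absolute difference of the second expressions divided by that of the first. It is positive and tends to infinity as $s\to\infty$.

For $1/(1+\theta_1x)$ and $e^{-\theta_2x}$, the index is $-\theta_1/\big(\theta_2(1+\theta_1x)-\theta_1\big)$, which is negative for large $x$. The remaining entries follow from Theorems 2–5. ∎

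## References

[1] X. Wang, Y. Xu, and R. T. B. Ma. Paid peering, settlement-free peering, or both? arXiv:1801.00095, 2018.

[2] X. Wang, R. T. B. Ma, and Y. Xu. On optimal two-sided pricing of congested networks. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 1(1), 2017.

[3] R. T. B. Ma and V. Misra. The public option: A nonregulatory alternative to network neutrality. *IEEE/ACM Transactions on Networking*, 21(6), 2013.

[4] A. Odlyzko. Paris Metro Pricing for the Internet. In *Proceedings of the 1st ACM Conference on Electronic Commerce*, 1999.

[5] C.-K. Chau, Q. Wang, and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. *ACM Transactions on Internet Technology*, 14(2–3), 2014.

[6] H. Konishi. Uniqueness of user equilibrium in transportation networks with heterogeneous commuters. *Transportation Science*, 38(3), 2004.

[7] I. Milchtaich. Topological conditions for uniqueness of equilibrium in networks. *Mathematics of Operations Research*, 30(1), 2005.

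[8] D. Bhattacharya and M. Makiranta. Discrete choice under congestion: Equilibrium and welfare. arXiv:2611.07787, 2026.

[9] Y. Li, A. Skopalik, and M. Uetz. Selfish routing games with priority lanes. arXiv:2602.06598, 2026.

[10] A. Tang, J. Wang, S. H. Low, and M. Chiang. Equilibrium of heterogeneous congestion control: Existence and uniqueness. *IEEE/ACM Transactions on Networking*, 15(4), 2007.

[11] T. Harks and M. Klimm. Congestion games with variable demands. *Mathematics of Operations Research*, 41(1), 2016.

[12] N. Economides and B. E. Hermalin. The economics of network neutrality. *RAND Journal of Economics*, 43(4), 2012.

[13] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12, 1968.

[14] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*, Chapter 15. Prentice Hall, 1993.

[15] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159, 1965.

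[16] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5, 1955.

[17] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.
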